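\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assump}{Assumption}
\newtheorem{defini}{Definition}
\newtheorem{lemm}{Lemma}
\newtheorem{theo}{Theorem}
\theoremstyle{remark}
\newtheorem{rema}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\gdec}{\gamma_{\mathrm{dec}}}
\newcommand{\ginc}{\gamma_{\mathrm{inc}}}
\newcommand{\erad}{\epsilon_{\mathrm{rad}}}
\newcommand{\egeo}{\epsilon_{\mathrm{geo}}}
\newcommand{\prand}{p_{\mathrm{rand}}}

\title{A short convergence proof for a random subspace\\
derivative-free method with quadratic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
QARSTA is a derivative-free trust-region algorithm that builds quadratic models
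in random subspaces. Chen, Hare, and Wiebe derived its almost-sure convergence,
a high-probability bound, and an $\mathcal{O}(\epsilon^{-2})$ bound on the
expected number of iterations from a theory of sample set geometry and $Q$-fully
quadratic models. This paper proves the same three results without either
ingredient. The proof rests on two short lemmas: a finite-difference estimate
along the sample directions and a counting inequality that holds on every run.
The constants are no worse than the original ones, and the argument remains valid
when the minimum trust-region radius is zero. As a separate application of the
two lemmas, we show that QARSTA converges almost surely with no assumption on the
quality or the dimension of its subspaces.
\end{abstract}

\section{Introduction}

Derivative-free optimization (DFO) is concerned with minimizing a function when
only its values are available \cite{CSV}. Model-based DFO methods interpolate
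these values and minimize the resulting model in a trust region. Since
interpolation becomes expensive as the dimension grows, Cartis and Roberts
\cite{CR23} proposed to carry out each iteration in a random subspace of low
dimension. Dzahini and Wild \cite{DW} developed this idea for stochastic problems.
Chen, Hare, and Wiebe \cite{CHW} combined it with quadratic interpolation and the
reuse of sample points, and called the resulting algorithm QARSTA.

The main result of \cite{CHW} is the convergence of QARSTA, stated in three forms:
a high-probability bound, almost-sure convergence, and a bound on the expected
number of iterations \cite[Theorems 9--11]{CHW}. Its proof first controls the
geometry of the sample set. It then shows that the models are $Q$-fully quadratic,
using an error bound for the generalized simplex Hessian, and transfers the
alignment of the sample directions to an orthonormal basis. Finally, it counts
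several classes of iterations in the manner of \cite{CR23}. Altogether, ten lemmas
and five auxiliary theorems are involved. The later analyses that we know of
\cite{CR24,CR26,CS25,CLARSTA,CX} also require fully linear models, and hence some
control of the sample set.

This paper gives a proof that needs no such control. The observation behind it is
that the alignment assumption of \cite{CHW} concerns $D^\top\nabla f$, where $D$
is the matrix of sample directions, while the model gradient $g$ is defined by
prescribing $D^\top g$. Taylor's theorem compares these two vectors directly.
Geometry is needed only to remove the factor $D^\top$ from the comparison, and we
never remove it. One counting inequality then yields all three forms of the result.

The remaining tools are known. Counting successful iterations against radius
reductions and then applying a Chernoff bound is the method of Gratton, Royer,
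Vicente, and Zhang \cite{GRVZ}, and our Lemma~\ref{lem:count} condenses its
implementation in \cite{CR23} and \cite[Lemmas 6--9]{CHW}. The bound on the
expectation is a Wald-type argument, as used by Cartis and Scheinberg \cite{CaS}.
Estimating the model error one sample direction at a time is the usual first step
towards fully linear bounds; see \cite{CSV}, \cite[Theorem 1]{CLARSTA}, and, for
the present stencil with orthogonal directions, \cite[Proposition 2.4]{CX}.

We also address a weakness of the original statement. When the minimum radius is
zero, the alignment assumption of \cite{CHW} is extremely restrictive
(Remark~\ref{rem:restrictive}). We therefore prove, in addition, that almost-sure
convergence holds without that assumption. For comparison, the almost-sure result
for the constrained variant in \cite{CLARSTA} allows the alternative that the
radii have a finite sum.

After fixing notation, we recall the algorithm in Section~\ref{sec:alg}.
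Section~\ref{sec:conv} contains the complete proof of the main result.
Section~\ref{sec:free}, which is not needed for that proof, removes the alignment
assumption and includes a short proof of the $Q$-fully quadratic error bounds.
Section~\ref{sec:concl} concludes.

\subsection{Notation and background definitions}

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. For
$D=[d_1\cdots d_p]\in\R^{n\times p}$ with full column rank, $\col(D)$ is its
column space, $\sigma_{\min}(D)$ is its smallest singular value, and
$D^\dagger=(D^\top D)^{-1}D^\top$. We write $f\in\mathcal{C}^{2+}$ with constant
$L$ if $f:\R^n\to\R$ has an $L$-Lipschitz Hessian. For such $f$ and a given point
$x$, set
\[
\Rem(y)=f(x+y)-f(x)-\nabla f(x)^\top y-\tfrac12y^\top\nabla^2f(x)y .
\]
Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|\Rem(y)|\le\tfrac16L\|y\|^3
\qquad\text{and}\qquad
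\|\nabla\Rem(y)\|\le\tfrac12L\|y\|^2 .
\end{equation}
Numbered results from \cite{CHW} refer to the arXiv version of December 2023. They
are cited only for comparison.

\section{The random subspace trust-region algorithm}\label{sec:alg}

\subsection{Model construction}

Let $x\in\R^n$ and let $D=[d_1\cdots d_p]$ have full column rank. Define
$v\in\R^p$ and $\Gamma\in\R^{p\times p}$ by
\begin{align*}
v_i&=2\bigl(f(x+d_i)-f(x)\bigr)-\tfrac12\bigl(f(x+2d_i)-f(x)\bigr),\\
\Gamma_{ij}&=f(x+d_i+d_j)-f(x+d_i)-f(x+d_j)+f(x).
\end{align*}
The model is the function on $\col(D)$ given by
\begin{equation}\label{eq:model}
m(s)=f(x)+g^\top s+\tfrac12s^\top Hs,\qquad
g=(D^\dagger)^\top v,\qquad H=(D^\dagger)^\top\Gamma D^\dagger .
\end{equation}
This is \cite[Definition 4]{CHW} with the simplex derivatives written out. In
\cite{CHW}, the algorithm is expressed through
$\widehat m(\widehat s)=m(Q\widehat s)$, where $D=QR$ is a $QR$-factorization.
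This isometric change of variables gives $\|\nabla\widehat m(\mathbf 0)\|=\|g\|$
and $\|\nabla^2\widehat m\|=\|H\|$, so we can do without it.

\subsection{Complete algorithm}

The input consists of a point $x_0$, integers $1\le\prand\le p\le n$, radii
$0\le\Delta_{\min}\le\Delta_0\le\Delta_{\max}$ with $\Delta_0>0$, and parameters
$0<\gdec<1<\ginc$, $0<\eta_1\le\eta_2<1$, $\mu>0$, $\erad\ge1$, $\egeo>0$, and
$M_A\ge1$.

To \emph{draw} $D_k$ means to form $D_k=[D_k^U~D_k^R]$ as follows. The block
$D_k^U$ consists of at most $p-\prand$ directions that point to earlier sample or
trial points. Its columns have length at most $\erad\Delta_k$, and it is either
empty or satisfies $\sigma_{\min}(D_k^U)\ge\egeo$. The rule that selects it
\cite[Algorithms 2 and 3]{CHW} plays no further role. For the remaining $q\ge1$
columns, sample $A\in\R^{n\times q}$ with independent $\mathcal N(0,1/q)$ entries,
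conditioned on having full column rank and $\|A\|\le M_A$. Project the columns of
$A$ onto $\col(D_k^U)^\perp$, orthonormalize them, and multiply by $\Delta_k$ to
obtain $D_k^R$.

QARSTA draws $D_0$ with $D_0^U$ empty and then performs the following steps for
$k=0,1,\dots$.
\begin{enumerate}
\item Build the model $m_k$, with coefficients $g_k$ and $H_k$, from $x_k$ and
$D_k$.
\item \emph{Criticality step.} If $\mu\|g_k\|<\Delta_k$, set $x_{k+1}=x_k$,
$\Delta_{k+1}=\gdec\Delta_k$, and $D_{k+1}=\gdec D_k$.
\item \emph{Trust-region step.} Otherwise, compute an approximate minimizer $s_k$
of $m_k$ subject to $s_k\in\col(D_k)$ and $\|s_k\|\le\Delta_k$. Set
\[
\rho_k=\frac{f(x_k)-f(x_k+s_k)}{m_k(\mathbf 0)-m_k(s_k)},\qquad
\Delta_{k+1}=\begin{cases}
\gdec\Delta_k,&\rho_k<\eta_1,\\
\min\{\ginc\Delta_k,\Delta_{\max}\},&\rho_k>\eta_2,\ \|s_k\|\ge0.95\Delta_k,\\
\Delta_k,&\text{otherwise.}
\end{cases}
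\]
Choose any $x_{k+1}$ at which $f$ is no larger than at $x_k$, at $x_k+s_k$, and at
the sample points. Draw $D_{k+1}$.
\item \emph{Stopping test.} If $\Delta_{k+1}<\Delta_{\min}$, stop.
\end{enumerate}

We call iteration $k$ \emph{successful} if it takes a trust-region step with
$\rho_k\ge\eta_1$. We call it \emph{fresh} if $D_k$ was drawn, that is, if $k=0$
or iteration $k-1$ took a trust-region step. The following properties can be read
off from the algorithm.
\begin{itemize}
\item[(P1)] The values $f(x_k)$ are nonincreasing, and $\Delta_k\le\Delta_{\max}$.
\item[(P2)] If iteration $k$ is successful, then
$\Delta_k\le\Delta_{k+1}\le\ginc\Delta_k$. Otherwise, $\Delta_{k+1}=\gdec\Delta_k$.
\item[(P3)] The columns of $D_k$ have length at most $\erad\Delta_k$. Hence,
$\|D_k\|\le\sqrt p\,\erad\Delta_k$.
\end{itemize}

Let $\F_k$ be the $\sigma$-algebra generated by the run up to the start of
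iteration $k$, leaving out the random columns of $D_k$ if $k$ is fresh. Thus $x_k$
and $\Delta_k$ are $\F_k$-measurable and $D_k$ is $\F_{k+1}$-measurable.

\section{Convergence analysis}\label{sec:conv}

We work under the five assumptions of \cite{CHW}.

\begin{assump}\label{a:smooth}
Suppose $f\in\mathcal{C}^{2+}$ with constant $L$.
\end{assump}
\begin{assump}\label{a:low}
Suppose $f\ge f_{\mathrm{low}}$ on $\R^n$.
\end{assump}
\begin{assump}\label{a:hess}
Suppose there is a constant $\kappa_H\ge1$ with $\|H_k\|\le\kappa_H$ for all $k$.
\end{assump}
\begin{assump}\label{a:cauchy}
Suppose there is a constant $c_1\in(0,1/2]$ such that every trust-region step
satisfies
\[
m_k(\mathbf 0)-m_k(s_k)\ge
c_1\|g_k\|\min\left\{\Delta_k,\frac{\|g_k\|}{\max\{\|H_k\|,1\}}\right\}.
\]
\end{assump}
\begin{assump}\label{a:align}
Suppose there are constants $\alpha_D,\delta_S\in(0,1)$ such that, whenever
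iteration $k$ is executed,
\[
\Prob\left[\|D_k^\top\nabla f(x_k)\|\ge\alpha_D\|\nabla f(x_k)\|\ \middle|\ \F_k\right]
\ge1-\delta_S .
\]
\end{assump}

The conditioning in Assumption~\ref{a:align} is implicit in \cite{CHW}, where it
is required by the Chernoff bound quoted as Lemma 10. We measure alignment in a
way that does not depend on the scale of $D_k$.

\begin{defini}
Let $a>0$. Iteration $k$ is \emph{$a$-aligned} if
$\|D_k^\top\nabla f(x_k)\|\ge a\|D_k\|\,\|\nabla f(x_k)\|$. Let $Z_k(a)=1$ if
iteration $k$ is executed, is fresh, and is not $a$-aligned, and let $Z_k(a)=0$
otherwise. Set $B_N(a)=\sum_{k<N}Z_k(a)$.
\end{defini}

Throughout, we write
\[
\kappa=\sqrt p\,L\erad^2\Delta_{\max}
\qquad\text{and}\qquad
\beta=\frac{\ln(1/\gdec)}{\ln(\ginc/\gdec)}\in(0,1).
\]
The first lemma is all that we need to know about the accuracy of the models.

\begin{lemm}\label{lem:grad}
Suppose Assumption~\ref{a:smooth} holds. If iteration $k$ is $a$-aligned, then
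\[
a\|\nabla f(x_k)\|\le\|g_k\|+\kappa\Delta_k .
\]
\end{lemm}
\begin{proof}
We drop the index $k$. By \eqref{eq:model}, $D^\top g=v$. When $v_i$ is expanded
about $x$, the quadratic terms cancel, so \eqref{eq:taylor} gives
\begin{equation}\label{eq:fd}
\left|d_i^\top\bigl(g-\nabla f(x)\bigr)\right|
=\left|2\,\Rem(d_i)-\tfrac12\Rem(2d_i)\right|\le L\|d_i\|^3 .
\end{equation}
Since $\|d_i\|\le\|D\|$ and $\|d_i\|^2\le\erad^2\Delta_{\max}\Delta$, it follows
that $\|D^\top(g-\nabla f(x))\|\le\kappa\Delta\|D\|$. Hence,
\[
a\|D\|\,\|\nabla f(x)\|\le\|D^\top\nabla f(x)\|\le\|D\|\bigl(\|g\|+\kappa\Delta\bigr),
\]
and we divide by $\|D\|$.
\end{proof}

The second lemma is deterministic. It says that a long run with large gradients
and large radii must contain many badly aligned draws.

\begin{lemm}\label{lem:count}
Suppose Assumptions~\ref{a:smooth}, \ref{a:hess}, and \ref{a:cauchy} hold. For
$a,\epsilon,\Delta_*>0$, define
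\begin{equation}\label{eq:h}
\epsilon_g=\frac{a\epsilon}{1+\kappa\mu}
\qquad\text{and}\qquad
h=\eta_1c_1\epsilon_g\min\{\epsilon_g/\kappa_H,\Delta_*\}.
\end{equation}
Let $0\le N_0\le N$. Suppose iterations $0,\dots,N-1$ are executed,
$\|\nabla f(x_k)\|>\epsilon$ for $N_0\le k<N$, and $\Delta_k\ge\Delta_*$ for
$N_0\le k\le N$. Then
\[
\beta(N-N_0)\le\frac{f(x_{N_0})-f(x_N)}{h}
+\frac{\ln(\Delta_{N_0}/\Delta_*)}{\ln(\ginc/\gdec)}+B_N(a).
\]
\end{lemm}
\begin{proof}
Let $S$ be the number of successful iterations $k$ with $N_0\le k<N$. By (P2),
$\Delta_*\le\Delta_N\le\Delta_{N_0}\gdec^{N-N_0}(\ginc/\gdec)^S$. Taking
logarithms, we get
\[
\beta(N-N_0)\le S+\frac{\ln(\Delta_{N_0}/\Delta_*)}{\ln(\ginc/\gdec)} .
\]
To bound $S$, consider one of these successful iterations $k$.

\textbf{Case I:} Suppose $k$ is $a$-aligned. As $\Delta_k\le\mu\|g_k\|$,
Lemma~\ref{lem:grad} gives $\|g_k\|\ge\epsilon_g$. Assumptions~\ref{a:hess} and
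\ref{a:cauchy} then give
$f(x_k)-f(x_{k+1})\ge\eta_1(m_k(\mathbf 0)-m_k(s_k))\ge h$. By (P1), this case
occurs at most $(f(x_{N_0})-f(x_N))/h$ times.

\textbf{Case II:} Suppose $k$ is not $a$-aligned, and let $j\le k$ be the latest
fresh iteration. Criticality steps keep the iterate and only rescale the
directions, so $Z_j(a)=1$. Since $k+1$ is fresh, different $k$ give different $j$.
Hence, this case occurs at most $B_N(a)$ times.
\end{proof}

We now fix the constants for the rest of this section. Let $M_D$ be any constant
with $\|D_k\|\le M_D$ for all $k$, for example $\sqrt p\,\erad\Delta_{\max}$. Set
\[
a=\frac{\alpha_D}{M_D},\qquad
\Delta_*=\begin{cases}
\Delta_{\min},&\Delta_{\min}>0,\\
\min\{\Delta_0,\ \gdec\alpha_D/(\sqrt p\,\erad)\},&\Delta_{\min}=0,
\end{cases}
\]
and, with $h$ given by \eqref{eq:h},
\[
\psi(\epsilon)=\frac{f(x_0)-f_{\mathrm{low}}}{h}
+\frac{\ln(\Delta_0/\Delta_*)}{\ln(\ginc/\gdec)},\qquad
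\nu=\beta-\delta_S,\qquad C_3=\frac{\nu^2}{8(1-\delta_S)} .
\]
Define, with $\min\emptyset=\infty$,
\[
K_\epsilon=\min\{k:\|\nabla f(x_k)\|\le\epsilon\},\qquad
T_\epsilon=\min\{k:\|\nabla f(x_k)\|\le\epsilon\text{ or }\Delta_{k+1}<\Delta_*\}.
\]
If $\Delta_{\min}>0$, then $T_\epsilon$ is the first iteration that has a small
gradient or triggers the stopping test. If $\Delta_{\min}=0$, we will see that
$T_\epsilon=K_\epsilon$ almost surely.

Writing $Z_k=Z_k(a)$ and $B_N=B_N(a)$, Assumption~\ref{a:align} and
Lemma~\ref{lem:count} with $N_0=0$ give, respectively,
\begin{gather}
\Prob[Z_k=1\mid\F_k]\le\delta_S\quad\text{for all }k,\label{eq:Z}\\
\beta N\le\psi(\epsilon)+B_N\quad\text{for all integers }0\le N\le T_\epsilon .
\label{eq:key}
\end{gather}
These two inequalities drive the three theorems below, which correspond to
\cite[Theorems 9, 10, and 11]{CHW}.

\begin{theo}\label{thm:prob}
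Suppose Assumptions~\ref{a:smooth} to \ref{a:align} hold with $\delta_S<\beta$.
Let $\epsilon>0$ and let $K\ge0$ be an integer with $K\ge2\psi(\epsilon)/\nu-1$.
Then
\[
\Prob[T_\epsilon>K]\le e^{-C_3(K+1)} .
\]
In particular, if $\Delta_{\min}>0$, then with probability at least
$1-e^{-C_3(K+1)}$ either the stopping test is triggered at some $k\le K$ or
$\min_{k\le K}\|\nabla f(x_k)\|\le\epsilon$.
\end{theo}
\begin{proof}
Let $N=K+1$ and $\theta=1-\delta_S$. If $T_\epsilon\ge N$, then \eqref{eq:key} and
$\psi(\epsilon)\le\nu N/2$ give $N-B_N\le(\theta-\nu/2)N$. For $\lambda>0$,
inequality \eqref{eq:Z} gives
\[
\E\bigl[e^{-\lambda(1-Z_k)}\mid\F_k\bigr]\le1-\theta(1-e^{-\lambda})
\le e^{-\theta\lambda+\theta\lambda^2/2}.
\]
By successive conditioning and Markov's inequality,
\[
\Prob[T_\epsilon\ge N]\le e^{\lambda(\theta-\nu/2)N}\,\E\bigl[e^{-\lambda(N-B_N)}\bigr]
\le e^{-N(\lambda\nu-\theta\lambda^2)/2}.
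\]
The choice $\lambda=\nu/(2\theta)$ gives the result.
\end{proof}

\begin{theo}\label{thm:as}
Suppose Assumptions~\ref{a:smooth} to \ref{a:align} hold with $\delta_S<\beta$,
and let $\Delta_{\min}=0$. Then $T_\epsilon=K_\epsilon$ almost surely for each
$\epsilon>0$, and
\[
\Prob\Bigl[\inf_{k\ge0}\|\nabla f(x_k)\|=0\Bigr]=1 .
\]
\end{theo}
\begin{proof}
Consider the event that $\nabla f(x_k)\ne\mathbf 0$ and
$\sqrt p\,\erad\Delta_k<\alpha_D$. It belongs to $\F_k$, and on it (P3) gives
$\|D_k^\top\nabla f(x_k)\|<\alpha_D\|\nabla f(x_k)\|$. Since $\delta_S<1$,
Assumption~\ref{a:align} forces this event to have probability zero. Thus, almost
surely, $\Delta_{k+1}\ge\gdec\Delta_k\ge\Delta_*$ for all $k<K_\epsilon$, which
means $T_\epsilon=K_\epsilon$. By Theorem~\ref{thm:prob}, $K_\epsilon$ is almost
surely finite. Now take $\epsilon=1,1/2,1/3,\dots$.
\end{proof}

\begin{theo}\label{thm:exp}
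Suppose Assumptions~\ref{a:smooth} to \ref{a:align} hold with $\delta_S<\beta$,
and let $\epsilon>0$. Then
\[
\E[T_\epsilon]\le\frac{\psi(\epsilon)+\delta_S}{\nu}=\mathcal{O}(\epsilon^{-2}).
\]
\end{theo}
\begin{proof}
Fix an integer $J\ge1$ and let $N=\min\{T_\epsilon,J\}$. Since
$\{T_\epsilon\ge k\}\in\F_k$, inequality \eqref{eq:Z} gives
\[
\E[B_N]\le\sum_{k<J}\Prob[Z_k=1,\ T_\epsilon\ge k]
\le\delta_S\sum_{k<J}\Prob[T_\epsilon\ge k]\le\delta_S\bigl(1+\E[N]\bigr).
\]
Taking expectations in \eqref{eq:key}, we obtain
$\nu\,\E[N]\le\psi(\epsilon)+\delta_S$. Let $J\to\infty$. Finally, $h$ is
proportional to $\epsilon^2$ for small $\epsilon$, so
$\psi(\epsilon)=\mathcal{O}(\epsilon^{-2})$.
\end{proof}

This completes the proof of the main result. The following remarks compare the
statements with those in \cite{CHW}.

\begin{rema}[Constants]
With $C_1=\ln(\ginc)/\ln(1/\gdec)$ as in \cite{CHW}, we have $\beta=1/(C_1+1)$ and
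$\nu=1-\delta_S-C_1/(C_1+1)$. Hence, the condition on $\delta_S$ and the constant
$C_3$ are unchanged. For $\Delta_{\min}>0$, so is $\psi$, except that $\kappa$
replaces the constant $\kappa_{eg}$ of the $Q$-fully linear bound
$\|Q_k^\top(\nabla f(x_k)-g_k)\|\le\kappa_{eg}\Delta_k$. Any such bound implies
$\|D_k^\top(\nabla f(x_k)-g_k)\|\le\kappa_{eg}\Delta_k\|D_k\|$, so the proofs hold
verbatim with $\kappa_{eg}$ in place of $\kappa$, and for any $Q$-fully linear
models. The value supplied by \cite[Theorem 6]{CHW} is at least $9\kappa$, once
the factor $\Delta_{\max}$ needed to pass from $\Delta_k^2$ to $\Delta_k$ is
included.

The expectation bound in \cite[Theorem 11]{CHW} is $y-1+e^{-C_3y}/(1-e^{-C_3})$,
where $y=2\psi(\epsilon)/\nu$. Ours is $y/2+\delta_S/\nu$, which is smaller.
Indeed, $1-e^{-C_3}\le C_3$, $e^{-C_3y}\ge(1-C_3y)/2$, and $\nu\le1-\delta_S$ give
\[
\frac y2+\frac{e^{-C_3y}}{1-e^{-C_3}}\ge\frac1{2C_3}\ge\frac4\nu
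>\frac\beta\nu=1+\frac{\delta_S}\nu .
\]
\end{rema}

\begin{rema}[The stopping test]
Theorem 11 of \cite{CHW} is stated for $K_\epsilon$ and relies on Theorem 9 there,
which supposes that the stopping test is not triggered. Under that proviso,
$T_\epsilon=K_\epsilon$. Without it, the stopping test has to be counted, as it is
in \cite{CLARSTA}. For example, if $n=1$, $f(x)=x^2/2$, $\Delta_0=\Delta_{\min}$,
and $\epsilon<|x_0|<\Delta_0/\mu$, then the algorithm stops at once and
$K_\epsilon=\infty$.
\end{rema}

\begin{rema}[Zero minimum radius]\label{rem:restrictive}
The function $\psi$ of \cite{CHW} is infinite when $\Delta_{\min}=0$, so the proof
given there does not cover this case as written. Theorem~\ref{thm:as} does, but
its proof shows that Assumption~\ref{a:align} then keeps the radius above
$\Delta_*$ for as long as the gradient is nonzero. Each successful iteration has
$\|g_k\|\ge\Delta_*/\mu$ during that time and decreases $f$ by a fixed amount. By
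(P2), the assumption can therefore hold only if an exact stationary point is
reached in finitely many iterations. Theorem~\ref{thm:free} below has no such
defect.
\end{rema}

\section{Convergence without the alignment assumption}\label{sec:free}

This section replaces Assumption~\ref{a:align} by the actual distribution of the
directions. Here we do use the geometry of the sample set. Let
$\sigma=\min\{1,\egeo/\Delta_{\max}\}$. At a fresh iteration, the two blocks of
$D_k$ are orthogonal to each other, so $\sigma_{\min}(D_k)\ge\min\{\egeo,\Delta_k\}$.
A criticality step rescales $D_k$ and $\Delta_k$ by the same factor. Hence,
\begin{equation}\label{eq:geo}
\sigma_{\min}(D_k)\ge\sigma\Delta_k\quad\text{for all }k .
\end{equation}

\subsection{Model accuracy}

The next theorem implies the three $Q$-fully quadratic error bounds of
\cite[Theorem 5]{CHW}, whose constants are all at least $4p\Lambda^2L$.

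\begin{theo}\label{thm:quad}
Suppose Assumption~\ref{a:smooth} holds and let $m$ be the model \eqref{eq:model}.
Let $r=\max_i\|d_i\|$, $\Lambda=r/\sigma_{\min}(D)\ge1$, and $P=DD^\dagger$. Then,
for all $s\in\col(D)$ with $\|s\|\le r$,
\begin{gather*}
\|P\nabla^2f(x+s)P-H\|\le4p\Lambda^2Lr,\qquad
\|P\nabla f(x+s)-g-Hs\|\le4p\Lambda^2Lr^2,\\
|f(x+s)-m(s)|\le4p\Lambda^2Lr^3 .
\end{gather*}
\end{theo}
\begin{proof}
The errors at $s=\mathbf 0$ are
\begin{align*}
E^g&=g-P\nabla f(x)=(D^\dagger)^\top\bigl(v-D^\top\nabla f(x)\bigr),\\
E^H&=H-P\nabla^2f(x)P=(D^\dagger)^\top\bigl(\Gamma-D^\top\nabla^2f(x)D\bigr)D^\dagger .
\end{align*}
The entries of $v-D^\top\nabla f(x)$ are at most $Lr^3$ in absolute value, by
\eqref{eq:fd}. Those of $\Gamma-D^\top\nabla^2f(x)D$ equal
$\Rem(d_i+d_j)-\Rem(d_i)-\Rem(d_j)$ and are at most $\frac53Lr^3$ in absolute
value. Since $\|D^\dagger\|=\Lambda/r$, we get $\|E^g\|\le\sqrt p\,\Lambda Lr^2$
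and $\|E^H\|\le\frac53p\Lambda^2Lr$. By Assumption~\ref{a:smooth} and
\eqref{eq:taylor}, the three errors in the statement are at most
\[
\|E^H\|+Lr,\qquad \|E^g\|+\|E^H\|r+\tfrac12Lr^2,\qquad
\|E^g\|r+\tfrac12\|E^H\|r^2+\tfrac16Lr^3,
\]
respectively. The result follows from $p\Lambda^2\ge\sqrt p\,\Lambda\ge1$.
\end{proof}

In QARSTA, $\Delta_k\le r\le\erad\Delta_k$, and $\Lambda\le\erad/\sigma$ by
\eqref{eq:geo}. Hence, the models are $Q$-fully quadratic uniformly in $k$, and
$|f(x_k+s_k)-m_k(s_k)|\le\kappa_f\Delta_k^2$ with
$\kappa_f=4pL\erad^5\Delta_{\max}/\sigma^2$. The following consequence is standard
in trust-region theory \cite{CSV}.

\begin{lemm}\label{lem:success}
Suppose Assumptions~\ref{a:smooth}, \ref{a:hess}, and \ref{a:cauchy} hold. Let
$C=\max\{1/\mu,\ \kappa_H,\ \kappa_f/(c_1(1-\eta_1))\}$ and $a>0$. If iteration
$k$ is $a$-aligned and $(\kappa+C)\Delta_k\le a\|\nabla f(x_k)\|$, then it is
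successful.
\end{lemm}
\begin{proof}
Lemma~\ref{lem:grad} gives $\|g_k\|\ge C\Delta_k$. Thus a trust-region step is
taken, and $m_k(\mathbf 0)-m_k(s_k)\ge c_1C\Delta_k^2$. Therefore,
$1-\rho_k\le\kappa_f/(c_1C)\le1-\eta_1$.
\end{proof}

\subsection{Subspace quality}

\begin{lemm}\label{lem:draw}
There is a constant $c>0$, depending only on $n$, $p$, $\erad$, and $\sigma$, such
that $\Prob[Z_k(a)=1\mid\F_k]\le ca$ for all $k$ and all $a>0$.
\end{lemm}
\begin{proof}
Condition on $\F_k$ and suppose $k$ is executed and fresh. Let $U=\col(D_k^U)$.
Write $w=\nabla f(x_k)$ as $w_U+\tau e$, where $w_U\in U$ and $e$ is a unit vector
in $U^\perp$. Let $z\in\col(D_k)$ be the normalized projection of the first column
of $A$ onto $U^\perp$. The law of $A$ is invariant under left multiplication by
orthogonal matrices, so $z$ is uniform on the unit sphere of $U^\perp$.

Let $\xi=z^\top e$. If $\dim U^\perp=1$, then $|\xi|=1$. Otherwise, $\xi$ has a
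density that depends only on $\dim U^\perp$ and is bounded on $[-1/2,1/2]$. In
both cases, $\Prob[|\xi|<t\mid\F_k]\le c_nt$ for all $t>0$, where $c_n$ depends
only on $n$.

The projection of $w$ onto $\col(D_k)$ has squared norm at least
$\|w_U\|^2+\tau^2\xi^2\ge\xi^2\|w\|^2$. By \eqref{eq:geo} and (P3),
\[
\|D_k^\top w\|\ge\sigma\Delta_k|\xi|\,\|w\|
\ge\frac{\sigma|\xi|}{\sqrt p\,\erad}\|D_k\|\,\|w\| .
\]
Hence, $Z_k(a)=1$ implies $|\xi|<a\sqrt p\,\erad/\sigma$, and we may take
$c=c_n\sqrt p\,\erad/\sigma$.
\end{proof}

In particular, \eqref{eq:Z} holds with $a=\delta_S/c$ for any
$\delta_S\in(0,\beta)$. With this choice of $a$, Theorems~\ref{thm:prob} and
\ref{thm:exp} hold for $\Delta_{\min}>0$ without Assumption~\ref{a:align}.

\subsection{Almost-sure convergence}

For $\Delta_{\min}=0$, we apply Lemma~\ref{lem:count} to iterations
$N,\dots,2N-1$, with a lower bound on the radius of order $1/N$.

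\begin{theo}\label{thm:free}
Suppose Assumptions~\ref{a:smooth} to \ref{a:cauchy} hold and let
$\Delta_{\min}=0$. Then, for any $\prand\ge1$ and any $0<\gdec<1<\ginc$,
\[
\Prob\Bigl[\liminf_{k\to\infty}\|\nabla f(x_k)\|=0\Bigr]=1 .
\]
\end{theo}
\begin{proof}
Fix $t>0$. Let $G_N$ be the event that $B_{2N}(t/N)\ge1$ or
$B_{2N}(t)\ge\beta N/2$. By Lemma~\ref{lem:draw} and Markov's inequality,
$\Prob[G_N]\le(2+4/\beta)ct$. We claim that on every run with
$\liminf_k\|\nabla f(x_k)\|>0$, the event $G_N$ occurs for all large $N$. By
Fatou's lemma, such runs then have probability at most $(2+4/\beta)ct$, and
letting $t\to0$ proves the theorem.

To prove the claim, fix a run, $\epsilon>0$, and $k_0$ such that
$\|\nabla f(x_k)\|>\epsilon$ for all $k\ge k_0$. Suppose $G_N$ fails for some $N$
so large that $N\ge k_0$ and
\[
\Delta_*:=\frac{\gdec t\epsilon}{(\kappa+C)N}\le\Delta_{k_0}.
\]
Since $B_{2N}(t/N)=0$ and criticality steps preserve alignment, every iteration
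$k<2N$ is $(t/N)$-aligned. By Lemma~\ref{lem:success}, an iteration with
$k_0\le k<2N$ can reduce the radius only if $\Delta_k>\Delta_*/\gdec$. Hence,
$\Delta_k\ge\Delta_*$ for $k_0\le k\le2N$. Applying Lemma~\ref{lem:count} to
iterations $N,\dots,2N-1$ with $a=t$, and using $B_{2N}(t)<\beta N/2$, we obtain
\[
\frac{\beta N}2\le\frac{f(x_N)-f(x_{2N})}h
+\frac{\ln(\Delta_{\max}/\Delta_*)}{\ln(\ginc/\gdec)} .
\]
By \eqref{eq:h}, $1/h=\mathcal{O}(N)$. By (P1) and Assumption~\ref{a:low}, the
values $f(x_k)$ converge, so $f(x_N)-f(x_{2N})\to0$. The right-hand side is
therefore $o(N)$, and the inequality can hold for only finitely many $N$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We proved the convergence and complexity results for QARSTA from one
finite-difference estimate and one counting inequality. The proof shows that these
results do not depend on the conditioning of the sample set or on the accuracy of
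the model Hessian. The same two lemmas, together with the distribution of the
random directions, give almost-sure convergence even for one-dimensional
subspaces. This supports the numerical observation in \cite{CHW} that solvers with
$\prand<3$ still tend to converge.

As in \cite{CHW}, the constant in the $\mathcal{O}(\epsilon^{-2})$ bound depends
on a fixed lower bound for the radius, and Theorem~\ref{thm:free} comes with no
rate. We have not determined the complexity of QARSTA with $\Delta_{\min}=0$ under
Assumptions~\ref{a:smooth} to \ref{a:cauchy} alone, which do not guarantee that
the radius ever increases.

\end{document}
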